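\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\Dyn}{Dyn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Rho}{{\pmb\rho}}
\newcommand{\Tau}{{\pmb\tau}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\epsilon}

\title[Stopping games with many rights]{On Stopping Games with Many Stopping Rights in continuous time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given a filtered probability space, we study the games $\inf_\Rho\sup_\tau\E[U(\Rho(\tau),\tau)]$ and $\sup_\Tau\inf_\rho\E[U(\rho,\Tau(\rho))]$, where $\rho,\tau$ are finite vectors of stopping times and $\Rho,\Tau$ are non-anticipative strategies, with or without instantaneous reaction. The payoff is bounded and piecewise uniformly right continuous in expectation, so it may jump when the order of exercise changes. We compute all four values by finite recursions of Dynkin games. They coincide under an order condition, which is automatic for uniformly right continuous payoffs. This extends a theorem of Bayraktar and Zhou on games with one right per player. Under an additional continuity assumption in the supremum norm, the results pass to games of bounded monotone control.
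\end{abstract}

\maketitle

\section{Introduction}
Take a filtered probability space $(\Omega,\F,P,(\F_t)_{0\le t\le T})$, and let a minimizer and a maximizer each own several stopping rights, exercised at vectors $\rho$ and $\tau$ of stopping times. Our subject is the pair of games
$$\inf_\Rho\sup_\tau\E[U(\Rho(\tau),\tau)]\quad\text{and}\quad\sup_\Tau\inf_\rho\E[U(\rho,\Tau(\rho))].$$
The strategies $\Rho,\Tau$ either react only to the strict past (Type I), or may also react at the current instant (Type II). This gives four values, $\overline A,\underline A$ and $\overline B,\underline B$ respectively. Bayraktar and Zhou \cite{BZ1} proved that all four equal the value of a Dynkin game if each player has one right and the bounded payoff $U$ is uniformly right continuous along stopping times in expectation (URCE).

We extend their theorem in three ways. First, it remains true for any finite numbers of rights. Second, we treat bounded payoffs that are only \emph{piecewise} URCE, with one piece for each order of exercise. The four values can then differ, and we compute each of them. They agree under an order condition that covers both URCE payoffs and the usual ordered Dynkin payoffs, which are in general not URCE. Third, under an additional continuity assumption in the supremum norm, the rights may be infinitely divisible.

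The closest earlier results known to us are the following. In discrete time, with one right each, $\underline A=\overline B$ for every bounded payoff \cite{BZ2}. Zhou \cite[Proposition 3.7]{Zhou} obtains a value for one player against a coalition of two, and indicates the extension to larger coalitions. There $\Omega$ is countable, $U$ has a deterministic modulus of continuity, and one side has a single right. In swing game options \cite{DIK,IK} both sides act several times, but the payoff is a sum of successive Dynkin payoffs. The reduction of multiple stopping to nested single stopping problems under URCE is due, for one player, to Kobylanski, Quenez and Rouy-Mironescu \cite{KQR}. We use their idea, as well as the idea of \cite{BZ1,Zhou} of reacting after a short delay.

A new difficulty appears with three or more rights. After an exercise both players may still want to move first, although there is no first instant at which to do so (a familiar feature of continuous time, see \cite{SS}). The inner player wins such a race. For this reason the identity $\underline A=\overline B$ of \cite{BZ2} can fail, and two different recursions are needed.

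Section 2 contains the definitions, the theorems and some examples. Finitely many rights are treated in Section 3, and infinitely many in Section 4.

\section{The setup and the main results}
The filtration satisfies the usual conditions, $T\in(0,\infty)$ and $\F=\F_T$. We write $\T$ for the stopping times with values in $[0,T]$, $\T_\theta$ for those not less than $\theta$, and $\E_\theta=\E[\,\cdot\,|\F_\theta]$. Relations between random variables hold a.s.

The finite set $K$ of rights is the disjoint union of nonempty sets $K^-$ and $K^+$, owned by the minimizer and the maximizer. A \emph{play} is a vector $\sigma=(\sigma^-,\sigma^+)\in\T^{K^-}\times\T^{K^+}=\T^K$. For a vector $\sigma$ of stopping times, $\sigma[J\to\theta]$ is obtained by replacing the components in $J$ with $\theta$, which may be a stopping time or a vector indexed by $J$. The vector $\sigma|\theta$ is obtained by replacing with $T$ the components that exceed $\theta\in\T$. Two vectors first differ at time
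$$d(\sigma,\sigma'):=\inf\{\sigma_k\wedge\sigma_k':\ \sigma_k\ne\sigma'_k\},\qquad\inf\emptyset=\infty.$$
Note that $d(\sigma,\sigma')>\theta$ if and only if $\sigma|\theta=\sigma'|\theta$.

\begin{definition}\label{d1}
A map $\Rho:\T^{K^+}\to\T^{K^-}$ is a strategy of \emph{Type II} if
$$d(\Rho(\tau),\Rho(\tau'))\ge d(\tau,\tau')\quad\text{for all }\tau,\tau'.$$
It is of \emph{Type I} if moreover the inequality is strict on $\{d(\tau,\tau')<\infty\}$. Strategies $\Tau:\T^{K^-}\to\T^{K^+}$ are defined in the same way.
\end{definition}

Fix $M<\infty$. A family of random variables $\{U(\sigma),\ \sigma\in\T^K\}$ is \emph{admissible} if $|U(\sigma)|\le M$ and $U(\sigma)=U(\sigma')$ on $\{\sigma=\sigma'\}$. For such a family let
$$\overline A:=\inf_{\Rho\text{ Type I}}\ \sup_{\tau\in\T^{K^+}}\E[U(\Rho(\tau),\tau)],\qquad
\underline A:=\sup_{\Tau\text{ Type I}}\ \inf_{\rho\in\T^{K^-}}\E[U(\rho,\Tau(\rho))],$$
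and define $\overline B,\underline B$ likewise with Type II.

A \emph{word} $w$ is a possibly empty sequence of disjoint nonempty subsets of $K$, called blocks. Words and blocks are concatenated by juxtaposition. Let $S(w)$ be the set of rights in no block of $w$, and call $w$ \emph{complete} if $S(w)=\emptyset$. A vector is \emph{compatible} with $w$ if it is constant on each block and nondecreasing from block to block. A play $\sigma$ determines a random complete word $o(\sigma)$, obtained by grouping equal components and listing the groups chronologically.

\begin{definition}
$U$ is \emph{piecewise URCE} if $U(\sigma)=U_{o(\sigma)}(\sigma)$ for admissible families $U_w$, indexed by the complete words, such that for every $k\in K$ and all $\theta_n\searrow\theta$ in $\T$,
\begin{equation}\label{urce}
\lim_{n\to\infty}\ \sup_{\sigma,\Pi}\big|\E\big[U_\Pi(\sigma[k\to\theta_n])-U_\Pi(\sigma[k\to\theta])\big]\big|=0.
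\end{equation}
Here $\sigma$ ranges over the plays and $\Pi$ over the random complete words. $U$ is \emph{URCE} if this holds with $U_w=U$ for all $w$.
\end{definition}

With one right each, URCE is the condition of \cite{BZ1,KQR}. By changing one component at a time, we see that \eqref{urce} also holds with a set of rights in place of $k$.

\begin{definition}
The \emph{order condition} holds if, for every complete word of the form $vJIv'$ with blocks $J\subset K^+$ and $I\subset K^-$, and for every play $\sigma$,
$$U_{vJIv'}(\sigma)\le U_{v(I\cup J)v'}(\sigma)\le U_{vIJv'}(\sigma)$$
on the event that $\sigma$ is compatible with $v(I\cup J)v'$.
\end{definition}

This says that nobody gains by being an instant ahead of the opponent. It is trivially true when $U$ is URCE.

Next we describe the recursions. A \emph{pair of barriers} consists of adapted right continuous processes $L\le H$ with $L_T=H_T$, bounded by $M$, except that $L\equiv-\infty$ and $H\equiv+\infty$ are allowed on $[0,T)$. Let $\Dyn(L,H)$ be the right continuous process such that
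$$\Dyn(L,H)_\theta=\essinf_{\rho\in\T_\theta}\esssup_{\tau\in\T_\theta}\E_\theta\big[L_\tau1_{\{\tau<\rho\}}+H_\rho1_{\{\tau\ge\rho\}}\big],\quad\theta\in\T,$$
where a player whose barrier is infinite has to choose $T$ (see Lemma \ref{dynkin}).

Let $w$ be a word and $h$ a play, whose components outside $S:=S(w)$ record the past. Put $S^\pm:=S\cap K^\pm$, and let $\bar w:=wS$, or $\bar w:=w$ if $S=\emptyset$. By induction on $|S|$ we define right continuous processes as follows. First,
\begin{equation}\label{X}
X^{w,Q}_\theta(h):=Z^{wQ}_\theta(h[Q\to\theta]),\qquad\emptyset\ne Q\subset S,\quad\theta\in\T.
\end{equation}
On $[0,T)$, with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$, set
\begin{equation}\label{LH}
L^w(h):=\max_{\emptyset\ne J\subset S^+}\ \min_{I\subset S^-}X^{w,I\cup J}(h),\qquad H^w(h):=\min_{\emptyset\ne I\subset S^-}X^{w,I}(h),
\end{equation}
and let $L^w_T(h)=H^w_T(h):=U_{\bar w}(h[S\to T])$. Finally, omitting $h$,
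\begin{equation}\label{WZ}
W^w:=\Dyn(L^w,L^w\vee H^w),\qquad
Z^w:=\begin{cases}W^w\wedge H^w&\text{in scheme A},\\ W^w&\text{in scheme B}.\end{cases}
\end{equation}
For complete $w$ this reads $Z^w_t(h)=\E_t[U_w(h)]$. Informally, $W$ is the value when exercise at the current instant is still possible, and $Z$ is the value when it is not.

For the empty word, $h$ plays no role. Let $V_A$ and $V_B$ be the numbers $\E[W^\emptyset_0]$ produced by the two schemes. Let $V_A^*$ and $V_B^*$ be the same numbers for the \emph{mirror game}, in which $U$ is replaced with $-U$ and $K^-,K^+$ are interchanged.

\begin{theorem}\label{t1}
Let $K$ be finite, and let the admissible family $U$ be piecewise URCE.
\begin{itemize}
\item[(i)] Both schemes are well defined, and
$$\underline A=V_A,\qquad\overline B=V_B,\qquad\overline A=-V_A^*,\qquad\underline B=-V_B^*.$$
\item[(ii)] If the order condition holds, and in particular if $U$ is URCE, then both schemes give the same barriers $L^\emptyset\le H^\emptyset$, and
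$$\overline A=\underline A=\overline B=\underline B=\E\big[\Dyn(L^\emptyset,H^\emptyset)_0\big].$$
\end{itemize}
\end{theorem}

To model divisible rights, fix $q\ge1$. A \emph{control} is an adapted $[0,1]^q$-valued process on $[0,T)$ with nondecreasing right continuous components. The minimizer chooses a control $\xi$, the maximizer chooses a control $\zeta$, and the payoff is a random variable $F(\xi,\zeta)$ bounded by $M$. Strategies and the four values are defined as above, with $d(\xi,\xi'):=\inf\{t<T:\xi_t\ne\xi'_t\}$. Let
$$\kappa(\delta):=\sup\big|\E[F(\xi,\zeta)-F(\xi',\zeta')]\big|,$$
where the supremum is over all pairs $(\xi,\zeta)$, $(\xi',\zeta')$ whose components differ by at most $\delta$ at all times. A vector $\sigma=(\sigma_{c,j})_{c\le q,\,j\le n}$ of stopping times defines the control $\Phi_n\sigma$ with components $\frac1n\sum_{j}1_{\{\sigma_{c,j}\le t\}}$. Thus $U^n(\rho,\tau):=F(\Phi_n\rho,\Phi_n\tau)$ defines a game with $nq$ rights per player.

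\begin{theorem}\label{t2}
Suppose that $\kappa(0+)=0$ and that every $U^n$ is admissible and piecewise URCE. Then each of the four values of the control game is the limit of the corresponding values for $U^n$, given by Theorem \ref{t1}(i), with error at most $\kappa(1/n)$. If every $U^n$ satisfies the order condition, the four values of the control game coincide.
\end{theorem}

\begin{remark}
Suppose that each player has one right. Then $Z^w=W^w$ for $w\ne\emptyset$, so $\underline A=\overline B$ and $\overline A=\underline B$ for every piecewise URCE payoff. If $U$ is URCE, then
$$L^\emptyset_\theta=\essinf_{\rho\in\T_\theta}\E_\theta[U(\rho,\theta)],\qquad H^\emptyset_\theta=\esssup_{\tau\in\T_\theta}\E_\theta[U(\theta,\tau)],$$
and (ii) is the main theorem of \cite{BZ1}.

The strategy classes in \cite{BZ1} are slightly larger than ours, since $\Rho(\tau)=\Rho(\tau')$ is not required on $\{\tau=\tau'\}$. Type II there means that $\Rho(\tau)=\Rho(\tau')<\tau\wedge\tau'$ or $\Rho(\tau)\wedge\Rho(\tau')\ge\tau\wedge\tau'$. This does not affect (ii). Indeed, take such a $\Rho$ and a strategy $\Tau$ of Type I in our sense. Put $\tau_0=\Tau(T)$, $\rho_0=\Rho(\tau_0)$, $\tau_1=\Tau(\rho_0)$ and $\rho_1=\Rho(\tau_1)$. On $\{\rho_0\ge\tau_0\}$ we have $\tau_1=\tau_0\le\rho_1$. On $\{\rho_0<\tau_0\}$ we have $\tau_1>\rho_0$ and hence $\rho_1=\rho_0$. In both cases $\Tau(\rho_1)=\tau_1$, so
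$$\sup_\tau\E[U(\Rho(\tau),\tau)]\ge\E[U(\rho_1,\tau_1)]\ge\inf_\rho\E[U(\rho,\Tau(\rho))].$$
By this and its mirror image, all four values of \cite{BZ1} lie between our $\underline A$ and $\overline A$.
\end{remark}

\begin{remark}
The order condition cannot be omitted in (ii), and the two schemes can differ. Let $\Omega$ be one point, and give the minimizer one right $s$ and the maximizer two rights $t_1,t_2$. Let $U=1$ if $t_1<T$ and either $s\le t_1$ or $t_1<t_2\le s$, and let $U=0$ otherwise. This payoff is piecewise URCE.

Given $\Tau$ of Type I, write $\Tau(T)=(t_1,t_2)$. The minimizer obtains $0$ with $s=T$ if $t_2\le t_1$, and with any $s\in(t_1,t_2)$ otherwise. Given $\Rho$ of Type II, write $s=\Rho(0,T)$. The maximizer obtains $1$ with $(0,T)$ if $s=0$, and with $(0,s/2)$ otherwise. Hence $\underline A=0<1=\overline B$.
\end{remark}

\begin{remark}
Joint right continuity cannot replace the uniformity in \eqref{urce}. With the same three rights, let
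$$U(s,t_1,t_2)=\min\Big\{1,\frac{|s-t_1|}{T-t_2}\Big\}\ \text{ for }t_2<T,\qquad U(s,t_1,T)=0.$$
The strategy $s=t_1$ shows that $\overline B=0$. Let $\Rho$ be of Type I. If $\Rho(0,T)=0$, then $\Rho\equiv0$, and $(t_1,t_2)=(T,0)$ yields $1$. Otherwise $\Rho(0,t_2)\ge\Rho(0,T)\wedge t_2$, and $(0,t_2)$ yields $1$ for $t_2<T$ close to $T$. Hence $\overline A=1$.
\end{remark}

\subsection{A sufficient condition for $U$ to be piecewise URCE}
Let $f^k$, $k\in K$, be bounded adapted right continuous processes with values in Euclidean spaces. For each complete word $w$, let $G_w(\omega,x)$ be bounded by $M$, measurable in $\omega$ and continuous in $x$.

\begin{proposition}\label{suff}
The families $U_w(\sigma):=G_w(\cdot,(f^k_{\sigma_k})_{k\in K})$ are admissible and satisfy \eqref{urce}.
\end{proposition}
\begin{proof}
Admissibility is clear. Let $\mu(\omega,\cdot)\le2M$ be the largest of the moduli of continuity of the functions $G_w(\omega,\cdot)$ on a compact box containing all possible arguments. The supremum in \eqref{urce} is at most $\E[\mu(\cdot,|f^k_{\theta_n}-f^k_\theta|)]$, which tends to $0$.
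\end{proof}

\subsection{An application}
Two firms build capacities $\xi,\zeta$ irreversibly, with $q=1$ and $\xi_{0-}=\zeta_{0-}=0$. Each firm's unit cost falls with the experience of its rival, as in the market entry example of \cite{BZ2}. Let $F(\xi,\zeta)$ be
$$\mathcal U\Big(\int_0^Tp_t(\xi_t,\zeta_t)\,dt+\int_{[0,T)}a_t\,\phi(\zeta_{t-})\,d\xi_t-\int_{[0,T)}b_t\,\psi(\xi_{t-})\,d\zeta_t\Big).$$
Here $\mathcal U$ is continuous and nondecreasing, and $p$ is bounded, measurable in $(\omega,t)$ and continuous in the capacities. The processes $a,b\ge0$ are bounded, adapted and RCLL on $[0,T]$, and $\phi,\psi$ are continuous and nonincreasing. Then the four values coincide, without any Markov or convexity assumption.

To see this, note that for $U^n$ the second integral equals $\frac1n\sum_{l\in K^-}a_{\rho_l}1_{\{\rho_l<T\}}\phi(z_l/n)$. Here $z_l$ counts the maximizer's rights in the blocks of $o(\rho,\tau)$ strictly before that of $l$. The third integral has a similar form, and the first is Lipschitz in $(\rho,\tau)$. So Proposition \ref{suff} applies, and the order condition follows from the monotonicity of $\phi,\psi,\mathcal U$.

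It remains to check that $\kappa(0+)=0$. Approximate $a$ uniformly within $\gamma$ by a step process with a finite random number $N_\gamma$ of steps. If $|\xi-\xi'|\le\delta$, integration by parts on each step gives $|\int a_t\phi(\zeta_{t-})\,d(\xi-\xi')_t|\le C(\gamma+N_\gamma\delta)$ for a constant $C$. The third integral is treated in the same way, and the remaining differences are bounded by the moduli of continuity of $p_t,\phi,\psi,\mathcal U$. Now use bounded convergence, letting $\delta\to0$ and then $\gamma\to0$.

\section{Proof of Theorem \ref{t1}}
The first two lemmas are classical, see \cite{DL} and \cite{LM} respectively. We include proofs in the form that we need.

\begin{lemma}\label{agg}
Let $X(\theta)$, $\theta\in\T$, be uniformly bounded and $\F_\theta$-measurable, with $X(\theta)=X(\theta')$ on $\{\theta=\theta'\}$. Suppose that $\E[X(\theta_n)]\to\E[X(\theta)]$ whenever $\theta_n\searrow\theta$. Then there is an adapted right continuous process with $X_\theta=X(\theta)$ for all $\theta\in\T$.
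\end{lemma}
\begin{proof}
Let $\theta_n\searrow\theta$ and $\eps>0$. Put $G_n=\{X(\theta_n)>X(\theta)+\eps\}$ and $G=\limsup G_n\in\F_\theta$. Choose $n_1<n_2<\cdots$ with $P(G\setminus\bigcup_{n_j\le n<n_{j+1}}G_n)\le1/j$. On $G$, let $\sigma_j$ be the smallest of $\theta_{n_j}$ and of those $\theta_n$, $n_j\le n<n_{j+1}$, for which $G_n$ occurs. Off $G$, let $\sigma_j=\theta$. These stopping times decrease to $\theta$, and $\liminf_j\E[X(\sigma_j)-X(\theta)]\ge\eps P(G)$. Thus $P(G)=0$. Applying this also to $-X$, we get $X(\theta_n)\to X(\theta)$ a.s.

The set of $\sigma\in\T_\theta$ with $|X(\sigma)-X(\theta)|\ge\eps$ on $\{\sigma<T\}$ is therefore closed under minima and decreasing limits. Let $\theta^+$ be its least element. Then $\theta^+>\theta$ on $\{\theta<T\}$, and $|X(\sigma)-X(\theta)|<\eps$ on $\{\theta\le\sigma<\theta^+\}$ for every $\sigma\in\T$. Set $\theta_0=0$ and $\theta_{\alpha+1}=\theta_\alpha^+$, and take suprema at countable limit ordinals. Since $\E[\theta_\alpha]$ increases strictly until $\theta_\alpha=T$, this happens at a countable ordinal. The process
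$$X^\eps=\sum_\alpha X(\theta_\alpha)1_{[\theta_\alpha,\theta_{\alpha+1})}+X(T)1_{\{T\}}$$
is adapted and right continuous, and $|X^\eps_\sigma-X(\sigma)|\le\eps$ for all $\sigma$. By right continuity, $\sup_t|X^\eps_t-X^{\eps'}_t|\le\eps+\eps'$. The uniform limit of $X^{1/n}$ is the required process.
\end{proof}

\begin{lemma}\label{dynkin}
For a pair of barriers, the right continuous process $W=\Dyn(L,H)$ exists, $|W|\le M$, and $L\le W\le H$. For $\theta\le\sigma$ in $\T$ and $\eps>0$,
\begin{itemize}
\item[(a)] $W_\theta\le\E_\theta[W_\sigma]$ if $W>L+\eps$ on $[\theta,\sigma)$;
\item[(b)] $W_\theta\ge\E_\theta[W_\sigma]$ if $W<H-\eps$ on $[\theta,\sigma)$.
\end{itemize}
The value is unchanged if $\essinf$ and $\esssup$ are interchanged, or if ties pay $L$. In particular, $\Dyn(-H,-L)=-W$.
\end{lemma}
\begin{proof}
Replace infinite barriers with $\mp(M+1)$. For $\rho\in\T$, let $Y^\rho$ be the Snell envelope of the bounded right continuous reward $R_t=L_t1_{\{t<\rho\}}+H_\rho1_{\{t\ge\rho\}}$. It is a right continuous supermartingale, and it is a martingale from any $\theta$ until the first subsequent time at which $Y^\rho\le R+\eps$ (see \cite{EK}). Put $W(\theta)=\essinf_{\rho\in\T_\theta}Y^\rho_\theta$. Pasting stopping times on events of $\F_\theta$ shows that this infimum is directed and that $W(\theta)=W(\theta')$ on $\{\theta=\theta'\}$. Clearly $L_\theta\le W(\theta)\le H_\theta$ and $|W(\theta)|\le M$.

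Let $\theta_n\searrow\theta$. Then
\begin{align*}
W(\theta_n)&\le Y^\rho_{\theta_n}1_{\{\theta_n\le\rho\}}+H_{\theta_n}1_{\{\theta_n>\rho\}}\longrightarrow Y^\rho_\theta,&&\rho\in\T_\theta,\\
W(\theta)&\le\E_\theta\Big[Y^\rho_{\theta_n}+\sup_{\theta\le t\le\theta_n}|L_t-L_{\theta_n}|\Big],&&\rho\in\T_{\theta_n}.
\end{align*}
Hence $\E[W(\theta_n)]\to\E[W(\theta)]$, and Lemma \ref{agg} yields the process $W$.

In case (a), every $\rho\in\T_\sigma$ satisfies $Y^\rho\ge W>R+\eps$ on $[\theta,\sigma)$. So $W_\theta\le Y^\rho_\theta=\E_\theta[Y^\rho_\sigma]$, and we take the infimum over $\rho$.

In case (b), fix $\gamma>0$ and set $\theta_0=\theta$. Choose $\rho_n\in\T_{\theta_n}$ with $\E[Y^{\rho_n}_{\theta_n}]\le\E[W_{\theta_n}]+2^{-n}\gamma$, and set $\theta_{n+1}=\rho_n\wedge\sigma$. Since $Y^{\rho_n}_{\theta_{n+1}}\ge W_{\theta_{n+1}}+\eps1_{\{\theta_{n+1}<\sigma\}}$, we get
$$\E[W_{\theta_n}]+\eps\sum_{j=1}^nP(\theta_j<\sigma)\le\E[W_\theta]+2\gamma.$$
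Thus $P(\theta_n<\sigma)\to0$, and $\E[W_\sigma]\le\E[W_\theta]$ follows. For the conditional form, replace $\sigma$ with $\theta$ outside an event of $\F_\theta$.

Since $|W|\le M$, (a) and (b) hold for the original infinite barriers as well. They show that the first times after $\theta$ at which $W\le L+\eps$ and $W\ge H-\eps$ guarantee $W_\theta-\eps$ to the maximizer and $W_\theta+\eps$ to the minimizer, under either rule for ties. This identifies $W$ with the value and proves the last assertions.
\end{proof}

From now on $U$ is piecewise URCE. Let $w,w'$ be words with $S(w)=S(w')=S$, and let $h,h'$ be plays. Define
$$D_\theta=D_\theta(w,h;w',h'):=\esssup_{\Pi,\sigma}\E_\theta\big[U_{w\Pi}(h[S\to\sigma])-U_{w'\Pi}(h'[S\to\sigma])\big],$$
where $\Pi$ is a random word whose blocks partition $S$, and $\sigma\in\T_\theta^S$ is compatible with $\Pi$. Such pairs can be pasted on events of $\F_\theta$, so the supremum is directed. Hence $\E[D_\theta]$ is the supremum of the expectations, and $\E_\theta[D_\eta]\le D_\theta$ for $\eta\in\T_\theta$.

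\begin{lemma}\label{comp}
In either scheme, \eqref{X}--\eqref{WZ} define adapted right continuous processes, with $X,W,Z$ bounded by $M$. For every $\theta\in\T$,
\begin{equation}\label{stab}
Z^w_\theta(h)\le Z^{w'}_\theta(h')+D_\theta,
\end{equation}
and the same inequality holds for $X^{\cdot,Q}$, $L$, $H$ and $W$. In particular, if $h=h'$ on an event $G\in\F_\theta$, then the processes indexed by $(w,h)$ and $(w,h')$ agree on $G$ from time $\theta$ on.
\end{lemma}
\begin{proof}
The last assertion follows from \eqref{stab} and its reverse, because $D_{\theta\vee t}=0$ on $G$. We prove the rest by induction on $|S|$, the case $S=\emptyset$ being clear.

By the induction hypothesis, the right side of \eqref{X} takes the same value for $\theta$ and $\theta'$ on $\{\theta=\theta'\}$. If $\theta_n\searrow\theta$, then \eqref{stab} for the word $wQ$ and \eqref{urce} give
$$\E\big[Z^{wQ}_{\theta_n}(h[Q\to\theta_n])-Z^{wQ}_{\theta_n}(h[Q\to\theta])\big]\to0.$$
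Since $Z^{wQ}(h[Q\to\theta])$ is bounded and right continuous, Lemma \ref{agg} produces $X^{w,Q}(h)$. Lemma \ref{dynkin} then produces $W^w(h)$, and hence $Z^w(h)$.

Use primes for the processes indexed by $(w',h')$. For $\eta\in\T$,
$$X^Q_\eta-X'^Q_\eta\le D_\eta(wQ,h[Q\to\eta];w'Q,h'[Q\to\eta])\le D_\eta.$$
It follows that $L_\eta\le L'_\eta+D_\eta$ and $H_\eta\le H'_\eta+D_\eta$. (On $\{\eta=T\}$, use the one-block word $\Pi=S$ and $\sigma\equiv T$.) Now let $\eta$ be the first time from $\theta$ on at which $W\le L+\eps$ or $W'\ge (L'\vee H')-\eps$. In both cases $W_\eta\le W'_\eta+D_\eta+\eps$. By Lemma \ref{dynkin},
$$W_\theta-W'_\theta\le\E_\theta[W_\eta-W'_\eta]\le D_\theta+\eps.$$
This proves the inequality for $W$, and the one for $Z$ follows from \eqref{WZ}.
\end{proof}

We shall build plays one exercise time after another. A \emph{position} is a pair $(\theta,h)\in\T\times\T^K$ with $h|\theta=h$. The rights with $h_k<T$ are \emph{used}. Grouped chronologically, they form an $\F_\theta$-measurable word $w(h)$. At a position we write $S^\pm$, $X^Q$, $L$, $H$, $W$, $Z$ for the objects indexed by $(w(h),h)$, the processes being considered on $[\theta,T]$. Lemmas \ref{dynkin} and \ref{comp} apply to them on each event $\{w(h)=w\}$. Note that $Z_T=W_T=U(h)$.

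Fix a scheme, a number $\eps>0$, and an enumeration of the subsets of $K$ for breaking ties. A \emph{run} starts at the position $(0,(T,\dots,T))$ and consists of steps $(\theta,h)\mapsto(\eta,h')$. Each step uses a waiting time $\lambda$ and a vector $\rho$ or $\tau$ of the opponent. In the first step $\lambda=0$ and the vector is arbitrary. In later steps $\lambda=(\theta+\delta)\wedge T$ for some $\F_\theta$-measurable $\delta>0$, and the vector must satisfy $\rho|\theta=h^-$ or $\tau|\theta=h^+$, respectively.

\smallskip\noindent\emph{The maximizer's step against $\rho$.} Let
$$\pi=\inf\{t\ge\lambda:W_t\le L_t+\eps\},\qquad\nu=T\wedge\min_{l\in S^-}\rho_l,\qquad\eta=\pi\wedge\nu.$$
On $\{\pi<T\}$ let $J$ be the first set attaining the maximum in \eqref{LH} at time $\pi$, and otherwise let $J=\emptyset$. Put $h'=(\rho,h^+[J\to\pi])|\eta$.

\smallskip\noindent\emph{The minimizer's step against $\tau$.} Let
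$$\pi=\inf\{t\ge\lambda:W_t\ge H_t-\eps\},\qquad\nu=T\wedge\min_{k\in S^+}\tau_k,\qquad\eta=\pi\wedge\nu.$$
On $\{\eta<T\}$ let $J=\{k\in S^+:\tau_k=\eta\}$, and let $I$ be the first minimizer of $X^{I\cup J}_\eta$ among the sets $I\subset S^-$ with $I\cup J\ne\emptyset$. Otherwise let $I=\emptyset$. Put $h'=(h^-[I\to\eta],\tau|\eta)$.

\smallskip
In both cases $(\eta,h')$ is a position. In every step but the first, $\pi$ and $\nu$ exceed $\theta$ on $\{\theta<T\}$. Hence on $\{\eta<T\}$ we have $w(h')=w(h)Q$ for a nonempty set $Q$ of newly used rights. Let $Z':=Z^{w(h')}_\eta(h')$. By \eqref{X} and Lemma \ref{comp},
$$Z'=X^Q_\eta\ \text{ on }\{\eta<T\},\qquad Z'=W_T\ \text{ on }\{\eta=T\}.$$
After $m:=|K|+1$ steps the time is $T$, and $Z'$ is the payoff of the final play.

\begin{lemma}\label{step}
The maximizer's step and the minimizer's step satisfy, respectively,
\begin{align}
\E[Z']&\ge\E\big[W_\lambda1_{\{\nu\ge\lambda\}}+H_\nu1_{\{\nu<\lambda\}}\big]-\eps,\label{smax}\\
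\E[Z']&\le\E\big[(W_\lambda\wedge H_\lambda)1_{\{\nu>\lambda\}}+W_\nu1_{\{\nu\le\lambda\}}\big]+\eps.\label{smin}
\end{align}
In the first step, therefore, $\E[Z']\ge\E[W_0^\emptyset]-\eps$ and $\E[Z']\le\E[W_0^\emptyset]+\eps$, respectively.
\end{lemma}
\begin{proof}
Consider the maximizer's step. If $\eta=\pi<T$, then $Z'\ge L_\eta\ge W_\eta-\eps$ by the choice of $J$. If $\eta<\pi$, only the minimizer moves, so $Z'\ge H_\eta$. If in this case $\eta\ge\lambda$, then $L_\eta<W_\eta\le L_\eta\vee H_\eta$, and so $H_\eta\ge W_\eta$. Altogether $Z'\ge W_\eta-\eps$ on $\{\nu\ge\lambda\}$ and $Z'\ge H_\nu$ on $\{\nu<\lambda\}$. Lemma \ref{dynkin}(a) between $\lambda$ and $\eta\vee\lambda$ gives $\E[(W_\eta-W_\lambda)1_{\{\nu\ge\lambda\}}]\ge0$, and \eqref{smax} follows.

Consider the minimizer's step on $\{\eta<T\}$. If $J\ne\emptyset$, then $Z'\le L_\eta\le W_\eta$. If $J=\emptyset$, then $\eta=\pi$ and $Z'=H_\eta\le W_\eta+\eps$. On $\{\nu>\lambda,\ H_\lambda<W_\lambda\}$ the second case occurs with $\eta=\lambda$. Hence, on all of $\Omega$,
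$$Z'\le W_\eta+\eps-(W_\lambda-H_\lambda)^+1_{\{\nu>\lambda\}}.$$
Lemma \ref{dynkin}(b) between $\lambda$ and $\eta\vee\lambda$ gives $\E[W_\eta]\le\E[W_{\nu\wedge\lambda}]$, and \eqref{smin} follows.
\end{proof}

The cost of waiting is measured by
$$O(\delta):=\sup\{|Z_t-Z_\theta|:\ \theta\le t\le(\theta+\delta)\wedge T\},$$
which is bounded and decreases to $0$ as $\delta\searrow0$.

\begin{lemma}\label{outer}
$\underline A\ge V_A$ and $\overline B\le V_B$.
\end{lemma}
\begin{proof}
In every step but the first, take $\delta=1/j$, where $j$ is the least positive integer with $\E_\theta[O(1/j)]\le\eps$. Then $\E[O(\delta)]\le\eps$. By Lemma \ref{comp}, two positions have the same processes, and hence the same $\delta$, on the event where they coincide.

Use scheme A. Given $\rho$, perform $m$ maximizer's steps against $\rho$. The final play has the form $(\rho,\Tau(\rho))$, which defines $\Tau$. Since $Z=W\wedge H$, in every step but the first \eqref{smax} gives
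$$\E[Z']\ge\E[Z_{\nu\wedge\lambda}]-\eps\ge\E[Z_\theta]-2\eps.$$
Thus $\E[U(\rho,\Tau(\rho))]\ge V_A-2m\eps$ for every $\rho$.

To see that $\Tau$ is of Type I, compare the runs against $\rho$ and $\tilde\rho$, and let $\Delta=d(\rho,\tilde\rho)$. On the event that the current positions coincide, so do the pairs $(\pi,J)$, and $\nu\wedge\Delta=\tilde\nu\wedge\Delta$. So either $\eta=\tilde\eta<\Delta$ and the next positions coincide, or $\eta\wedge\tilde\eta\ge\Delta$. If $\Delta=\infty$, the first alternative always holds and $\Tau(\rho)=\Tau(\tilde\rho)$. Otherwise $\Delta<T$, and we look at the first step in which the second alternative holds. From then on the maximizer uses no right before $\Delta$ in either run. At time $\Delta$ she uses, in both runs, the set $J$ if $\pi=\Delta$ and nothing otherwise, because all later waiting times exceed $\Delta$. Hence $d(\Tau(\rho),\Tau(\tilde\rho))>\Delta$.

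Now use scheme B, and define $\Rho(\tau)$ by $m$ minimizer's steps against $\tau$. Since $Z=W$, in every step but the first \eqref{smin} gives $\E[Z']\le\E[Z_{\nu\wedge\lambda}]+\eps\le\E[Z_\theta]+2\eps$. Thus $\E[U(\Rho(\tau),\tau)]\le V_B+2m\eps$. The same two alternatives show that the runs against $\tau$ and $\tilde\tau$ have the same exercises before $d(\tau,\tilde\tau)$. So $\Rho$ is of Type II.
\end{proof}

\begin{lemma}\label{inner}
$\underline A\le V_A$ and $\overline B\ge V_B$.
\end{lemma}
\begin{proof}
Use scheme A, and fix $\Tau$ of Type I. We construct a run such that $\Tau(h^-)|\theta=h^+$ after every step. At the position $(\theta,h)$, make the minimizer's step against $\tau:=\Tau(h^-)$. In every step but the first, $\nu>\theta$ on $\{\theta<T\}$, and $\nu$ does not depend on $\delta$. So we can choose a constant $\delta>0$ with
$$\E[O(\delta)]+2M\,P(\nu\le\lambda,\ \nu<T)\le\eps.$$
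Since $Z=W\wedge H$ and $Z_T=W_T$, \eqref{smin} gives
$$\E[Z']\le\E[Z_{\nu\wedge\lambda}]+2M\,P(\nu\le\lambda,\ \nu<T)+\eps\le\E[Z_\theta]+2\eps.$$
In every step $d(h'^-,h^-)\ge\eta$. The Type I property then gives $d(\Tau(h'^-),\tau)>\eta$, that is, $\Tau(h'^-)|\eta=\tau|\eta=h'^+$, as required. The final play $h$ satisfies $h^+=\Tau(h^-)$ and $\E[U(h)]\le V_A+2m\eps$. Hence $\underline A\le V_A$.

Now use scheme B, and fix $\Rho$ of Type II. This time we maintain $\Rho(h^+)|\theta=h^-$. At the position $(\theta,h)$, let $\nu^0=T\wedge\min_{l\in S^-}\Rho(h^+)_l$. In every step but the first, $\nu^0>\theta$ on $\{\theta<T\}$, and we choose a constant $\delta>0$ with
$$\E[O(\delta)]+2M\,P(\nu^0<\lambda)\le\eps.$$
The pair $(\pi,J)$ in the maximizer's step does not depend on the opponent's vector. So we may put $\tau=h^+[J\to\pi]$ and make this step against $\rho:=\Rho(\tau)$. By the Type II property, $d(\rho,\Rho(h^+))\ge\pi\ge\lambda$, and $\rho=\Rho(h^+)$ on $\{\pi=T\}$. In every step but the first, it follows that $\rho|\theta=h^-$ and $\{\nu<\lambda\}=\{\nu^0<\lambda\}$. Since $Z=W$, \eqref{smax} then gives
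$$\E[Z']\ge\E[Z_\lambda]-2M\,P(\nu^0<\lambda)-\eps\ge\E[Z_\theta]-2\eps.$$
In every step $h'^+=\tau|\eta$, so $d(h'^+,\tau)>\eta$ and $\Rho(h'^+)|\eta=\rho|\eta=h'^-$. The final play $h$ satisfies $h^-=\Rho(h^+)$ and $\E[U(h)]\ge V_B-2m\eps$. Hence $\overline B\ge V_B$.
\end{proof}

By the \emph{four schemes} we mean A, B and the two schemes of the mirror game, with the processes $X,W,Z$ of the latter multiplied by $-1$. Let $C(w,h,\theta)\in\F_\theta$ be the event that $h$ is compatible with $w$ and $h_k\le\theta$ for all $k\notin S(w)$.

\begin{lemma}\label{order}
Assume the order condition. On $C(w,h,\theta)$ and for times in $[\theta,T)$, the four schemes give the same processes $X^{w,Q}(h)$. There, all four Dynkin games have the barriers
\begin{equation}\label{bar}
\max_{\emptyset\ne J\subset S^+}X^{w,J}(h)\ \le\ \min_{\emptyset\ne I\subset S^-}X^{w,I}(h),
\end{equation}
and the four schemes give the same process $Z^w(h)=W^w(h)$, which lies between these barriers.
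\end{lemma}
\begin{proof}
We use induction on $|S(w)|$, the case of complete words being clear. For $\eta\in\T_\theta$, the event $C=C(w,h,\theta)$ is contained in $C(wQ,h[Q\to\eta],\eta)$. So the variables $X^{w,Q}_\eta(h)$ of the four schemes agree on $C\cap\{\eta<T\}$. Let $I\subset S^-$ and $J\subset S^+$ be nonempty, and put $g=h[I\cup J\to\eta]$. On the same event,
$$Z^{wJ}_\eta(h[J\to\eta])\le Z^{wJI}_\eta(g)\le Z^{w(I\cup J)}_\eta(g)\le Z^{wIJ}_\eta(g)\le Z^{wI}_\eta(h[I\to\eta]).$$
The two outer inequalities come from the induction hypothesis for $wJ$ and $wI$. The two inner ones come from \eqref{stab}, since the order condition makes the relevant $D_\eta$ nonpositive on $C$. Taking $\eta=\theta\vee t$ and using right continuity, we obtain
$$X^{w,J}(h)\le X^{w,I\cup J}(h)\le X^{w,I}(h)\quad\text{on }C,\text{ for times in }[\theta,T).$$
Hence the barriers of all four schemes reduce to \eqref{bar}. Their terminal values agree as well. As $C\in\F_\theta$, the Dynkin values agree on $C$ from time $\theta$ on. They lie between the barriers, so $Z^w=W^w$ there.
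\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t1}}]
Lemmas \ref{comp}, \ref{outer} and \ref{inner} give $\underline A=V_A$ and $\overline B=V_B$. The corresponding two values of the mirror game are $-\overline A$ and $-\underline B$, which proves (i). Part (ii) follows from (i) and Lemma \ref{order} with the empty word and $\theta=0$.
\end{proof}

\section{Infinitely many stopping rights}

\begin{proof}[\textbf{Proof of Theorem \ref{t2}}]
For a control $\xi$, let $\Psi_n\xi$ be the vector of the stopping times $T\wedge\inf\{t:\xi^c_t\ge j/n\}$, $c\le q$, $j\le n$. By right continuity $\Phi_n\Psi_n\xi=\lfloor n\xi\rfloor/n$ componentwise, which is within $1/n$ of $\xi$. Neither $\Phi_n$ nor $\Psi_n$ decreases $d$, so composition with these maps preserves both types of strategies.

If $\Rho$ is a strategy in the game $U^n$, then for every control $\zeta$,
$$\E[F(\Phi_n\Rho(\Psi_n\zeta),\zeta)]\le\E[U^n(\Rho(\Psi_n\zeta),\Psi_n\zeta)]+\kappa(1/n).$$
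If $\Rho$ is a strategy in the control game, then for every vector $\tau$,
$$\E[U^n(\Psi_n\Rho(\Phi_n\tau),\tau)]\le\E[F(\Rho(\Phi_n\tau),\Phi_n\tau)]+\kappa(1/n).$$
So the values $\overline A$ of the two games differ by at most $\kappa(1/n)$, and so do the values $\overline B$. The argument for $\underline A$ and $\underline B$ is symmetric. Now apply Theorem \ref{t1} and let $n\to\infty$.
\end{proof}

The assumption $\kappa(0+)=0$ allows approximation by finitely many rights. One might hope that, for countably many rights, right continuity alone is enough. Such a statement cannot be proved from the usual axioms of set theory.

\begin{proposition}
Let $\Omega$ be one point. Suppose that $\overline B=\underline B$ for every game with countably many rights whose payoff is $\{0,1\}$-valued, URCE, and continuous along componentwise decreasing sequences of plays. Then every Gale--Stewart game on $\mathbb N$ with an analytic winning set is determined. Hence this supposition is not provable in ZFC, if ZFC is consistent.
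\end{proposition}
\begin{proof}
Write the first player's winning set as
$$\Gamma=\{x\in\mathbb N^{\mathbb N}:\ \exists y\in\mathbb N^{\mathbb N}\ \forall z\in\mathbb N,\ (x_j,y_j)_{j<z}\in\mathcal R\}$$
for a tree $\mathcal R$ on $\mathbb N\times\mathbb N$. Take $T=3$. Introduce one right for each of the integers $x_j$, $y_j$ and $z$, with the respective time slots $[1-2^{-j},1-2^{-j-1})$, $[2-2^{-j},2-2^{-j-1})$ and $[2,3)$. The maximizer owns the $x_{2j}$ and all the $y_j$, and the minimizer owns the others. Split each slot into consecutive intervals $[t_i,t_{i+1})$, $i\ge0$. Exercise in $[t_i,t_{i+1})$ encodes the integer $i$, and exercise outside the slot encodes $0$. Let $U=1$ if $(x_j,y_j)_{j<z}\in\mathcal R$, and $U=0$ otherwise. The codes are locally constant to the right, and given $z$ only finitely many of them matter. So $U$ has the stated continuity properties.

Suppose that the inner player always encodes $i$ by the time $t_i$ of the proper slot. Under a strategy of Type II, each integer of the outer player then depends only on the opponent's integers in earlier slots. Such a strategy therefore induces a strategy in the Gale--Stewart game for $x$.

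If $\overline B=0$, some $\Rho$ always yields $U=0$. The induced strategy forces $x\notin\Gamma$, since otherwise the maximizer could play a witness $y$. If $\underline B=1$, some $\Tau$ always yields $U=1$. The sequences $x,y$ that result do not depend on $z$, so the induced strategy forces $x\in\Gamma$. Since $\overline B=\underline B\in\{0,1\}$, one of these two cases occurs.

Finally, analytic determinacy implies that $0^\#$ exists \cite{Har}, and so it fails in G\"odel's constructible universe.
\end{proof}

\end{document}
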